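\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Preconditioned Quantum Method for Sparse Linear Optimization in Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid quantum algorithms for linear optimization consume two resources: queries to quantum RAM and classical arithmetic operations. For $n$ variables and $m$ equality constraints, the preconditioned quantum interior point method of Wu, Yang and Terlaky takes $\tO(n^3m)$ operations, and its query bound grows as $n^{3.5}\epsilon^{-6}$ times a polynomial in the condition number and the solution size. We solve the same problem with $\tO(dm\sqrt n)$ queries and $\tO(\nnz(A)+m^{\varpi})$ operations, where $d$ is the column sparsity of the constraint matrix $A$ and $\varpi$ is the matrix multiplication exponent. Precision, condition number and solution size enter only polylogarithmically. For $d\le m^{\varpi-2}$ the whole cost, including loading the data, can be made $\tO(\nnz(A)+m^{\varpi})$. The best published bounds for sparse problems with many variables are $\tO(\sqrt m\,\nnz(A)+m^{2.5})$ classically and $\tO(dm\sqrt n+m^3)$ on a quantum computer. For polylogarithmic $d$, our additive term drops below matrix multiplication time.
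\end{abstract}

\section{Introduction}\label{sec:intro}

Linear optimization (LO) asks for the cheapest nonnegative solution of $m$ linear equations in $n$ variables. Since the work of Karmarkar \cite{Kar}, most of the best worst-case bounds for LO have come from interior point methods (IPMs), which spend their time on least squares problems with the constraint matrix $A$. One such problem can be solved in $\tO(\nnz(A)+m^\varpi)$ operations \cite{CW,NN}, where $\nnz(A)$ counts the nonzero entries and $\varpi$ is the matrix multiplication exponent. It is natural to ask whether an entire LO problem can be solved at this price.

Classical IPMs achieve this for two kinds of input. For $n=\cO(m)$, the work of Cohen, Lee and Song \cite{CLS} has led to the bound $n^{\varpi+o(1)}$ of Jiang, Kyng and Z\"ocklein \cite{JKZ}. For dense matrices with many columns, van den Brand et al.\ \cite{BLSS,BLL} obtain $\tO(mn+m^{2.5})$. For sparse matrices with many columns, the best published bound we know is $\tO(\sqrt m\,\nnz(A)+m^{2.5})$, due to Lee and Sidford \cite{LS}. It exceeds the target in both terms.

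Quantum IPMs (QIPMs) were introduced by Kerenidis and Prakash \cite{KP}. They pass the Newton systems to a quantum linear system solver, whose cost grows with the condition number. Wu, Yang and Terlaky \cite{WYT} reduce this effect in the inexact infeasible QIPM (II-QIPM) of \cite{MFT} by building a preconditioner from an estimate of the optimal partition. Their bound remains polynomial in the inverse precision. Iterative refinement is used in \cite{MFT,MWACT,MWSYT} to obtain logarithmic dependence on precision, but a condition number stays in the query count and the classical cost is at least $n^2$. A second line of work uses Grover search and has no polynomial dependence on conditioning \cite{AG,OV}. For matrices with $d$ nonzeros per column, its best bound is $\tO(dm\sqrt n+m^3)$, obtained by Apers and Gribling \cite[Appendix A]{AG} from a cutting plane method.

In this work we solve the problem of \cite{WYT} with
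\[
\tO(dm\sqrt n)\ \text{ quantum RAM queries and }\ \tO(\nnz(A)+m^\varpi)\ \text{ classical operations}
\]
(Theorem~\ref{thm:main}). For $d\le m^{\varpi-2}$ the total cost meets the least squares target (Corollary~\ref{cor:total}). Our method solves no Newton systems on the quantum computer. It keeps a preconditioner made of $\tO(m)$ weighted columns and rebuilds it polylogarithmically often. Between rebuilds, a first-order method estimates the optimal partition in $\tO(m)$ steps, and each step needs one sum over the columns of $A$. The quantum computer estimates these sums.

Several ingredients have precedents. We take from \cite{WYT} the idea of letting partition estimates drive the preconditioner. Alternating a first-order method with rescaling is the scheme of Chubanov \cite{Chu}. The closest classical work is \cite{JKZ}, which uses an $\ell_1$ bound and mirror descent to reduce the gap by a constant factor per matrix inversion. We select columns by the uniform sampling argument of \cite{CLMMPS}, and terminate by random perturbation in the spirit of \cite{ST}. The inner method descends from exponential-weights algorithms for games \cite{GK} and uses randomized Hadamard matrices \cite{AC}. Its quantum implementation maintains an upper bound on slowly moving weights as in \cite{BGJST}, tracks changes over dyadic intervals as in \cite{BLSS}, and removes bias by multilevel sampling as in \cite{SZ}. Our contribution is a long-step update of a preconditioner with only $\tO(m)$ columns, together with an inner method that takes $\tO(m)$ steps and $\tO(m)$ classical operations per step.

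\section{Preliminaries}\label{sec:prelim}

This section fixes notation, states the problem and the bound to be improved, and lists the quantum subroutines we need.

\subsection{Notation}

The $i$th column of $A$ is $a_i$, and $A_W$ is the submatrix with column set $W$. Each column has at most $d$ nonzeros. Inequalities, square roots and logarithms of vectors are taken entrywise, and $u_+=\max(u,0)$, $u_-=\max(-u,0)$. The norm $\|\cdot\|$ is Euclidean.

We let $\varpi>2$ be any constant such that two $m\times m$ matrices can be multiplied in $\cO(m^\varpi)$ operations. One may take $\varpi=2.372$ \cite{ADWXXZ}, and a recent manuscript gives any $\varpi>9/4$ \cite{OAI}. The symbol $\tO$ hides factors polylogarithmic in $n$, $1/\epsilon$, $\|A\|_F$ and the quantities $\omega^\ast$ and $\chi$ defined next.

\subsection{LO Problems and the Preconditioned II-QIPM}

\begin{definition}[LO problem]
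Given $A\in\RR^{m\times n}$ of rank $m$, $b\in\RR^m$ and $c\in\RR^n$, the primal and dual problems are
\[
\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.
\]
For $0<\epsilon\le1$, the set of $\epsilon$-approximate solutions is
\[
\mathcal{PD}_\epsilon=\{(x,y,s):\ x,s\ge0,\ x^Ts\le n\epsilon,\ \|(b-Ax,\ c-A^Ty-s)\|\le\epsilon\}.
\]
\end{definition}

\begin{assumption}\label{as:opt}
A number $\omega^\ast\ge1$ is known such that some optimal solution $(x^\ast,y^\ast,s^\ast)$ has $\|(x^\ast,s^\ast)\|_\infty\le\omega^\ast$.
\end{assumption}

\begin{assumption}\label{as:basis}
A set $B$ of $m$ columns with $A_B$ nonsingular is known.
\end{assumption}

Zero columns can be deleted, so we assume there are none. We put $\chi=\|A_B^{-1}\|_F\|A\|_F$. Both assumptions hold in the setting of \cite{WYT}, which also requires integer data, a strictly feasible point, and that the condition number of $A_B$ is at most the condition number $\kappa_A$ of $A$. In that setting $\chi\le\sqrt m\,\kappa_A\|A\|_F$. Theorem~1 of \cite{WYT} states that an $\epsilon$-approximate solution can be computed with
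\begin{equation}\label{eq:old}
\tO\Big(n^{3.5}\,\bar\omega^{13}\,\epsilon^{-6}\,\kappa_A^5\,\|A\|_F^6\,\big(\|A_B^{-1}A\|_2+\|A_B^{-1}b\|\big)\Big)
\end{equation}
queries and $\tO(n^3m)$ classical operations, where $\bar\omega$ bounds the entries of the iterates.

\subsection{Quantum Subroutines}

As in \cite{WYT}, a classical computer writes data to a quantum RAM (QRAM), and a quantum computer reads it in superposition. We count every write as a classical operation, including those that store $A$ column by column. Arithmetic operations, square roots, exponentials and random numbers have unit cost, and rounding errors are not analyzed. The other quantum operations we use are within a polylogarithmic factor of the number of queries.

\begin{lemma}[Repeated Grover search \cite{BBHT}]\label{lem:grover}
Suppose an unknown number $k$ of the indices $1,\dots,n$ satisfy a predicate. With probability at least $1-\varepsilon$, all of them can be listed with $\sqrt{n(k+1)}\,\mathrm{polylog}(n/\varepsilon)$ evaluations of the predicate.
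\end{lemma}

A vector $\bar p>0$ can be stored in a tree of partial sums, so that changing an entry and preparing the state $\sum_i(\bar p_i/\|\bar p\|_1)^{1/2}|i\rangle$ both take polylogarithmic time \cite{KPrec}.

\begin{lemma}[Summation by amplitude estimation]\label{lem:sum}
Let $\bar p$ be stored in this way, and let $0\le v\le\bar p$ with $\|v\|_1\le C$. For $0<\alpha\le C$, the sum $\|v\|_1$ can be estimated to within $\alpha$, with probability at least $1-\varepsilon$, using $\cO\big((1+\sqrt{C\|\bar p\|_1}/\alpha)\log(1/\varepsilon)\big)$ state preparations and evaluations of entries of $v$.
\end{lemma}
\begin{proof}
Prepare the state and accept index $i$ with probability $v_i/\bar p_i$. The acceptance probability is $a=\|v\|_1/\|\bar p\|_1$. With $k$ repetitions of this circuit, \cite[Theorem 12]{BHMT} estimates $a$ to within $2\pi\sqrt a/k+\pi^2/k^2$ with probability at least $8/\pi^2$. Multiply by $\|\bar p\|_1$, choose $k=\lceil 13\sqrt{C\|\bar p\|_1}/\alpha\rceil$, and take the median of $\cO(\log(1/\varepsilon))$ runs.
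\end{proof}

\section{Preconditioned Quantum Method}\label{sec:method}

We first define the preconditioner and show that estimates of the optimal partition suffice to improve it. We then compute such estimates, describe the quantum implementation, and add up the costs.

\subsection{A Working-Set Preconditioner}

We begin by perturbing the data so that the optimal partition is well separated. Put
\[
\delta=\frac{\epsilon}{4\sqrt n\,(1+\|A\|_F)},\qquad \delta_0=\frac{\delta}{200n},\qquad \omega_1=8n\omega^\ast .
\]
Draw $q,q'$ independently and uniformly from $[\delta,2\delta]^n$, and let $\tilde b=b+Aq$ and $\tilde c=c+q'$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:perturb}
With probability at least $0.99$, the problem with data $(A,\tilde b,\tilde c)$ has an optimal basis $\mathcal B$ whose basic solution $(x^\circ,y^\circ,s^\circ)$ satisfies
\[
x^\circ_i\ge\delta_0\ \ (i\in\mathcal B),\qquad s^\circ_i\ge\delta_0\ \ (i\notin\mathcal B),\qquad \|x^\circ\|_1+\|s^\circ\|_1\le\omega_1 .
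\]
This solution belongs to $\mathcal{PD}_\epsilon$ for the original data.
\end{lemma}

From now on we fix such a perturbation. Our goal is to find $\mathcal B$.

\begin{definition}\label{def:prec}
A \emph{preconditioner} is a vector $\xi\in\RR^n$, $\xi\ge0$, such that $H(\xi)=\sum_i\xi_i^2a_ia_i^T$ is nonsingular. Its support $W$ is the \emph{working set}. The \emph{width} of column $i$ is $w_i(\xi)=(a_i^TH(\xi)^{-1}a_i)^{1/2}$, and a \emph{width estimate} is a vector $\sigma$ with $w(\xi)\le\sigma\le2w(\xi)$. For $\mu>0$, the \emph{proximity measure} is
\[
\Gamma(\xi,\mu)=\xi^Ts^\circ+\frac1\mu\,w(\xi)^Tx^\circ .
\]
\end{definition}

Widths can only decrease when $\xi$ increases, and $w(\xi/2)=2w(\xi)$. A bound on $\Gamma$ says that heavily weighted columns have small optimal slack, and that the columns used by $x^\circ$ have small width. The algorithm never evaluates $\Gamma$. It will keep $\Gamma\le R$ while halving $\mu$, with the parameters
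\[
\mu_0=\omega_1^2\chi,\qquad L=\Big\lceil\log_2\frac{512n^2\mu_0}{\delta_0^2}\Big\rceil,\qquad J=\lceil\log_2(100nL)\rceil,\qquad \eta=\frac1{100JL},
\]
and with $R$ the least power of two that is at least $\min\{5mJL,\,4n\}$. Thus $L$, $J$ and $1/\eta$ are $\tO(1)$, and $R=\tO(m)$ with $4m\le R\le8n$.

Let $|W|\le R$, let $\sigma$ be a width estimate, and write $\Xi=\diag(\xi_W)$ and $\Sigma=\diag(\sigma)$. The scaled data are
\begin{equation}\label{eq:data}
V=H(\xi)^{-1}A_W\Xi,\qquad M=\Sigma^{-1}A^TV,\qquad \hat b=V^T\tilde b/\mu,\qquad \hat c=\Sigma^{-1}(\tilde c-A^TV\Xi\tilde c_W).
\end{equation}
The matrix $M$ is never formed. The scaled optimal solution, used only in the analysis, is
\[
\hat x=\Sigma x^\circ/\mu,\qquad \hat s=\Sigma^{-1}s^\circ,\qquad \hat z=\Xi s^\circ_W .
\]
We pad $V$ and $M$ with zero columns, and $\hat b$ and $\hat z$ with zeros, up to length $R$.

\begin{lemma}\label{lem:scale}
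If $\Gamma(\xi,\mu)\le R$, then every row of $M$ has norm at most $1$, the vectors $\hat x,\hat s,\hat z$ are nonnegative, and
\begin{equation}\label{eq:scaled}
M^T\hat x=\hat b,\qquad \hat s=\hat c+M\hat z,\qquad \hat x^T\hat s=0,\qquad \|\hat x\|_1\le2R,\qquad \|\hat z\|_1\le R .
\end{equation}
For any preconditioner with $|W|\le R$, one can compute $V$, $\sigma$, $\hat b$ and $\hat c$ in $\tO(\nnz(A)+m^\varpi)$ operations, with failure probability at most $\eta$.
\end{lemma}
\begin{proof}
Since $VV^T=H(\xi)^{-1}$, we have $\|V^Ta_i\|=w_i(\xi)\le\sigma_i$, which bounds the rows of $M$. Since $V\Xi A_W^T=I$, we have $y^\circ=V\Xi(\tilde c_W-s^\circ_W)$, and hence $\hat s=\hat c+M\hat z$. The other relations follow from $Ax^\circ=\tilde b$, complementarity, and $\Gamma\le R$.

The matrix $V$ takes $\tO(m^\varpi)$ operations. The norms $\|V^Ta_i\|$ are estimated as in \cite{SS}: compute $A^T(V\Pi)$ for a Johnson--Lindenstrauss matrix $\Pi$ with $\cO(\log(n/\eta))$ columns, and rescale the row norms. This, $\hat b$ and $\hat c$ take $\tO(\nnz(A)+m^2)$ operations.
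\end{proof}

The preconditioner is updated from the following kind of prediction.

\begin{definition}\label{def:part}
Let $U\subseteq\{1,\dots,n\}$ be nonempty. A set $N$ is a \emph{partition estimate} for $U$ if
\[
\sum_{i\in N}\hat x_i\le\eta R\qquad\text{and}\qquad \frac1{|U|}\sum_{i\in U\setminus N}\hat s_i\le\eta^2 .
\]
\end{definition}

Columns in $N$ carry little of $x^\circ$, so their widths need not shrink. A random column of $U$ that is outside $N$ is likely to have small slack, so its weight can be increased. Algorithm~\ref{alg:main} does this until every column has been put in some $N$ or has become narrower. Its working set never exceeds $\min\{m+4mJL,n\}\le R$ columns.

\begin{algorithm}[ht]
\caption{Preconditioned quantum method}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $\tilde b,\tilde c$. Set $\mu\gets\mu_0$, and $\xi_i\gets1/\omega_1$ for $i\in B$, $\xi_i\gets0$ otherwise.
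\For{$L$ iterations}
\State Compute $V,\sigma,\hat b,\hat c$ for $(\xi,\mu)$. Set $\xi'\gets\xi/2$ and $U\gets\{1,\dots,n\}$.
\For{$J$ rounds, as long as $U\ne\emptyset$}
\State $N\gets$ output of Algorithm~\ref{alg:inner} for $U$ and the data $V,\sigma,\hat b,\hat c$.
\State Draw $4m$ indices independently and uniformly from $U$.
\State For each draw $j\notin N$, add $16/\sigma_j$ to $\xi'_j$.
\State Compute a width estimate $\sigma'$ for $\xi'$. Set $U\gets\{i\in U\setminus N:\sigma'_i>\sigma_i/8\}$.
\EndFor
\State $\xi\gets\xi'$, $\mu\gets\mu/2$.
\EndFor
\State Compute $\sigma,\hat c$ for $(\xi,\mu)$.
\State \Return the basic solution of $(A,\tilde b,\tilde c)$ for the basis $\{i:\sigma_i(\hat c_i+R)<\delta_0\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Preconditioner}

In this subsection we assume that, whenever the scaled data have the properties in Lemma~\ref{lem:scale}, Algorithm~\ref{alg:inner} returns a partition estimate with probability at least $1-\eta$. This is proved in Lemma~\ref{lem:inner}.

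\begin{lemma}\label{lem:outer}
Suppose an iteration of Algorithm~\ref{alg:main} starts with $\Gamma(\xi,\mu)\le R$. With probability at least $1-0.05/L$, all its width computations and calls to Algorithm~\ref{alg:inner} succeed, and it ends with $\Gamma(\xi',\mu/2)\le R$.
\end{lemma}
\begin{proof}
We first show that $U$ becomes empty. Fix a round and condition on $U$ and $N$. Let $v_i=16a_i/\sigma_i$ for $i\notin N$, and $v_i=0$ for $i\in N$. The round increases $H(\xi')$ by at least $\sum_jv_jv_j^T$ in the semidefinite order, where $j$ runs over the $4m$ draws. By Lemma~\ref{lem:uniform}, the expected fraction of $i\in U$ with $v_i^TH(\xi')^{-1}v_i>1$ after the update is at most $1/2$. Every other $i\in U$ lies in $N$ or has $w_i(\xi')\le\sigma_i/16$, so it is removed if $\sigma'$ is a width estimate. Hence the probability that all width computations succeed and $U$ survives $J$ rounds is at most $n2^{-J}\le0.01/L$.

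If $N$ is a partition estimate, the sum of $\hat s_j$ over the draws $j\notin N$ has expectation at most $4m\eta^2\le R\eta^2$. It therefore exceeds $\eta R$ with probability at most $\eta$. There are at most $J+1$ width computations, $J$ calls and $J$ such sums. The probability that anything fails is at most $4J\eta+0.01/L=0.05/L$.

Assume nothing fails. Then
\[
(\xi')^Ts^\circ\le\tfrac12\,\xi^Ts^\circ+16J\eta R .
\]
A column removed because $\sigma'_i\le\sigma_i/8$ has final width $w_i(\xi')\le w_i(\xi)/4$. Every other column lies in one of the sets $N$ and has $w_i(\xi')\le2w_i(\xi)\le2\sigma_i$. Therefore
\[
\frac2\mu\,w(\xi')^Tx^\circ\le\frac1{2\mu}\,w(\xi)^Tx^\circ+4J\eta R .
\]
Adding the two bounds gives $\Gamma(\xi',\mu/2)\le R/2+20J\eta R\le R$.
\end{proof}

\begin{lemma}\label{lem:basis}
If $\Gamma(\xi,\mu)\le R$ for $\mu=2^{-L}\mu_0$, and $\sigma$ is a width estimate, then $\mathcal B=\{i:\sigma_i(\hat c_i+R)<\delta_0\}$.
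\end{lemma}
\begin{proof}
Lemma~\ref{lem:scale} gives $|\hat s_i-\hat c_i|\le\|\hat z\|\le R$, so $s^\circ_i\le\sigma_i(\hat c_i+R)\le s^\circ_i+2R\sigma_i$. For $i\notin\mathcal B$ the left side is at least $\delta_0$. For $i\in\mathcal B$ we have $s_i^\circ=0$ and $\sigma_i\delta_0/\mu\le\hat x_i\le2R$. The right side is then at most $4R^2\mu/\delta_0\le256n^2\mu/\delta_0<\delta_0$.
\end{proof}

\subsection{Estimating the Optimal Partition}

Throughout this subsection and the next, the rows of $M$ have norm at most $1$, the vectors $\hat x,\hat s,\hat z\ge0$ satisfy \eqref{eq:scaled}, and $U$ is fixed. We use the parameters
\begin{gather*}
\ell=\ln\frac{6nR}{\eta},\qquad \gamma=\sqrt{2\ell},\qquad E=\frac{21R\ell}{\eta},\qquad K=\frac{2E}{\eta R},\qquad h=\frac1{96\ell E},\\
T=\Big\lceil\frac{5K^2}{\eta^2h}\Big\rceil,\qquad \tau=hT,\qquad \nu=\sqrt{R/\tau},\qquad \lambda=\frac{\nu}{8\sqrt E}.
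\end{gather*}
Here $E$ and $T$ are $\tO(m)$, while $K$, $\tau$, $E/R$, $\sqrt E/\nu$ and $1/\lambda$ are at least $1$ and are $\tO(1)$.

The method accumulates scaled slacks in a vector $u\in\RR^n$. Its primal estimate is $p(u)=-\nabla f(u)>0$, where
\[
f(u)=\frac1n\sum_{i=1}^n\exp(-u_i)+\frac R{|U|}\sum_{i\in U}\exp(-u_i/K).
\]
The first sum penalizes violated dual constraints. The second keeps primal weight on each column of $U$ until its accumulated slack reaches $K$. A positive vector $z\in\RR^R$ estimates $\hat z$, and $\bar z$ is a copy of $z$ that is updated lazily.

Let $G$ be the $R\times R$ Walsh--Hadamard matrix with its rows multiplied by independent random signs. A uniformly random column $g$ of $G$ has entries $\pm1$ and satisfies $\EE[gg^T]=I$. By Hoeffding's inequality and a union bound, with probability at least $1-2nR\exp(-\gamma^2/2)=1-\eta/3$,
\begin{equation}\label{eq:flat}
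\|Mg\|_\infty\le\gamma\quad\text{for every column $g$ of $G$.}
\end{equation}
We condition on a matrix $G$ with this property.

\begin{algorithm}[ht]
\caption{Partition estimation}\label{alg:inner}
\begin{algorithmic}[1]
\State Draw $G$. Set $u\gets0$ and $z,\bar z\gets(1,\dots,1)^T$.
\For{$t=1,\dots,T$}
\State $u^t\gets u+h(\hat c+M\bar z)$. Write $p^t=p(u^t)$ and $r^t=M^Tp^t-\hat b$.\label{ln:slack}
\State Draw a uniformly random column $g$ of $G$.
\State Obtain $\rho_t$ with $|\rho_t-g^Tr^t|\le\nu$ whose mean, given $g$ and the past, is $g^Tr^t$.\label{ln:est}
\State $u\gets u^t+h\rho_tMg$, and $z_j\gets z_j\exp(h\rho_tg_j)$ for all $j$.\label{ln:move}
\State For each $j$ with $|\sqrt{z_j}-\sqrt{\bar z_j}|>\lambda$, set $\bar z_j\gets z_j$.\label{ln:lazy}
\EndFor
\State \Return $N=\{i:u^t_i>K\}$ for a uniformly random $t\in\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

The update of $u$ in line~\ref{ln:move} damps the primal residual $r^t$. This damping pays both for observing $r^t$ in only one direction and for using $\bar z$ in place of $z$. We prove this with the potential
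\[
\Phi(u,z)=f(u)+\hat x^Tu+\|z\|_1-\hat z^T\ln z+3R\ell ,
\]
whose value after $t$ steps is denoted by $\Phi_t$.

\begin{lemma}\label{lem:lower}
We have $\Phi_0\le6R\ell$, and $\Phi(u,z)\ge\frac12f(u)+\hat x^Tu_++\frac12\|z\|_1$ for all $u$ and all $z>0$.
\end{lemma}
\begin{proof}
The first claim follows from $\Phi_0=1+2R+3R\ell$. For the second, use $\exp(a)\ge\alpha(a-\ln\alpha)$, valid for $\alpha>0$. Taking $\alpha=2n\hat x_i$ and $\alpha=2\hat z_j$, both at most $\exp(\ell)$, gives
\[
\frac1{2n}\exp(-u_i)\ge\hat x_i\big((u_i)_--\ell\big),\qquad \frac12z_j\ge\hat z_j(\ln z_j-\ell).
\]
(The cases $u_i\ge0$, $\hat x_i=0$ and $\hat z_j=0$ are trivial.) Sum these and use $\|\hat x\|_1+\|\hat z\|_1\le3R$.
\end{proof}

In the analysis of step $t$, the symbols $u,z,\bar z$ denote the values at the start of the step, and $\EE_t$ is the expectation given all earlier steps. Define
\[
D_t=f(u)-f(u^t)+(p^t)^T(u-u^t),\qquad Q_t=h\,\hat s^Tp^t+D_t+\tfrac12h\rho_t^2 .
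\]
Convexity of $f$ gives $D_t\ge0$.

\begin{lemma}\label{lem:step}
If $\Phi_{t-1}\le E$, then $\|z\|_1\le2E$, $\|p^t\|_1\le4E$, $h\gamma|\rho_t|\le1$, and
\[
\EE_t[\Phi_t+Q_t]\le\Phi_{t-1}+R/T .
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:lower} gives $\|z\|_1\le2E$ and $\|p(u)\|_1\le f(u)\le2E$. Line~\ref{ln:lazy} ensures $\|\sqrt z-\sqrt{\bar z}\|_\infty\le\lambda\le1$. Hence $\|\bar z\|_1\le2\|z\|_1+2R\le6E$, and
\begin{equation}\label{eq:lazyerr}
\|z-\bar z\|^2\le2\lambda^2(\|z\|_1+\|\bar z\|_1)\le16\lambda^2E=\nu^2/4 .
\end{equation}
Every entry of $\hat c+M\bar z=\hat s+M(\bar z-\hat z)$ is at least $-7E$. So $p^t\le\exp(7hE)\,p(u)\le2p(u)$, and $\|p^t\|_1\le4E$. Write $r=r^t=M^T(p^t-\hat x)$. By \eqref{eq:flat}, $|\rho_t|\le\gamma(4E+2R)+\nu\le7\gamma E$, which gives $h\gamma|\rho_t|\le1$.

By \eqref{eq:scaled}, replacing $u$ by $u^t$ changes $\Phi$ by exactly
\[
-D_t+h(\hat x-p^t)^T\big(\hat s+M(\bar z-\hat z)\big)=-D_t-h\,\hat s^Tp^t-h\,r^T(\bar z-\hat z).
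\]
For line~\ref{ln:move}, apply $\exp(a)\le1+a+a^2$, valid for $|a|\le1$, to each exponential. Since $K\ge1$, that line changes $\Phi$ by at most
\[
h\rho_t\,g^T(z-\hat z-r)+h^2\rho_t^2\big(\gamma^2\|p^t\|_1+\|z\|_1\big)\le h\rho_t\,g^T(z-\hat z-r)+\tfrac18h\rho_t^2 .
\]
We have $\EE_t[\rho_tg]=r$ and $\|r\|^2\le\EE_t[\rho_t^2]\le\|r\|^2+\nu^2$. Therefore
\begin{align*}
\EE_t[\Phi_t+Q_t]-\Phi_{t-1}
&\le h\,r^T(z-\bar z)-h\|r\|^2+\tfrac58h(\|r\|^2+\nu^2)\\
&\le h\|z-\bar z\|^2+\tfrac58h\nu^2 ,
\end{align*}
where we used $r^T(z-\bar z)\le\frac14\|r\|^2+\|z-\bar z\|^2$. By \eqref{eq:lazyerr} this is at most $h\nu^2=R/T$.
\end{proof}

Put $Z_t=\Phi_t+\sum_{k\le t}Q_k+(T-t)R/T$. Let $\theta$ be the first $t$ with $Z_t>E$, or $T$ if there is none. By Lemmas~\ref{lem:lower} and~\ref{lem:step}, $Z_{\min(t,\theta)}$ is a nonnegative supermartingale with $Z_0\le7R\ell=\eta E/3$. Consequently
\begin{equation}\label{eq:mart}
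\Pr[Z_\theta>E]\le\eta/3,\qquad \EE\sum_{t\le\theta}Q_t\le E/3 .
\end{equation}
We say that Algorithm~\ref{alg:inner} \emph{succeeds} if \eqref{eq:flat} holds, $Z_\theta\le E$, and $N$ is a partition estimate for $U$.

\begin{lemma}\label{lem:inner}
Algorithm~\ref{alg:inner} succeeds with probability at least $1-\eta$, the choice of $G$ included.
\end{lemma}
\begin{proof}
With probability at least $1-2\eta/3$, both \eqref{eq:flat} and $Z_\theta\le E$ hold. Then $\theta=T$ and $\Phi_t\le E$ for all $t$. Line~\ref{ln:move} changes each entry of $u$ by at most $1$, so Lemma~\ref{lem:lower} gives
\[
K\sum_{i\in N}\hat x_i\le\hat x^T(u^t)_+\le\Phi_t+2R\le2E=K\eta R .
\]
Also $\sum_th\,\hat s^Tp^t\le E$. By Markov's inequality, the random index $t$ has $\hat s^Tp^t\le3E/(\eta\tau)$ with probability at least $1-\eta/3$. Every $i\in U\setminus N$ has $p^t_i\ge R/(3K|U|)$, and so
\[
\frac1{|U|}\sum_{i\in U\setminus N}\hat s_i\le\frac{3K}R\cdot\frac{3E}{\eta\tau}=\frac{9K^2}{2\tau}\le\eta^2 .\qedhere
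\]
\end{proof}

The same potential shows that the iterates move slowly, which is what makes the steps cheap. Let $p^0=p(0)$, and note that $\|p^0\|_1\le4E$.

\begin{lemma}\label{lem:pmove}
$\EE\sum_{t\le\theta}\|\sqrt{p^t}-\sqrt{p^{t-1}}\|\le\sqrt{TE}=\tO(m)$.
\end{lemma}
\begin{proof}
The function $f$ is a sum of terms $\alpha\exp(-u_i/k)$ with $k\in\{1,K\}$. If such a term contributes $a$ to $p_i(u)$ and $a'$ to $p^t_i$, then its contribution to $D_t$ is
\[
k\big(a-a'-a'\ln(a/a')\big)\ge(\sqrt a-\sqrt{a'})^2 ,
\]
because $\ln(a/a')\le2(\sqrt{a/a'}-1)$. The reverse triangle inequality in $\RR^2$ combines the two terms of each coordinate and gives $\|\sqrt{p^t}-\sqrt{p(u)}\|^2\le D_t$.

Line~\ref{ln:move} multiplies each entry of $p^t$ by $\exp(a)$ for some $|a|\le h\gamma|\rho_t|\le1$. It therefore moves $\sqrt{p^t}$ by a vector of squared norm at most $4Eh^2\gamma^2\rho_t^2\le\frac12h\rho_t^2$. Hence $\sum_{t\le\theta}\|\sqrt{p^t}-\sqrt{p^{t-1}}\|^2\le2\sum_{t\le\theta}Q_t$. The claim follows from \eqref{eq:mart} and the Cauchy--Schwarz inequality.
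\end{proof}

\begin{lemma}\label{lem:zmove}
The expected number of assignments made in line~\ref{ln:lazy} during steps $t\le\theta$ is at most $3\tau E/\lambda^2=\tO(m)$.
\end{lemma}
\begin{proof}
Let $\psi=\sqrt z-\sqrt{\bar z}$. Initially $\psi=0$, and each assignment lowers $\|\psi\|^2$ by more than $\lambda^2$. At the start of a step $\|\psi\|_\infty\le1$. With $a_j=h\rho_tg_j$, line~\ref{ln:move} adds $\sqrt{z_j}(\exp(a_j/2)-1)$ to $\psi_j$. For $|a|\le1$ we have $|\exp(a/2)-1|\le|a|$ and $|\exp(a/2)-1-a/2|\le a^2/4$. So $\|\psi\|^2$ grows by at most
\[
\sum_j\psi_j\sqrt{z_j}\,a_j+h^2\rho_t^2\Big(\tfrac12\sum_j\sqrt{z_j}+\|z\|_1\Big)\le\sum_j\psi_j\sqrt{z_j}\,a_j+3Eh^2\rho_t^2 .
\]
The first term has conditional mean at most $h\sqrt{2E}\,\|r^t\|\le2hE+\frac14h\,\EE_t[\rho_t^2]$. The expected growth in one step is thus at most $2hE+\EE_t[Q_t]$. By \eqref{eq:mart}, the expected total growth is at most $2\tau E+E\le3\tau E$.
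\end{proof}

\subsection{Implementation with Quantum Search and Summation}

Algorithm~\ref{alg:inner} cannot afford to write down a vector of length $n$ in each step. We therefore keep $u$ in the form
\begin{equation}\label{eq:implicit}
u=th\,\hat c+\Sigma^{-1}A^Tv,\qquad v\in\RR^m .
\end{equation}
Line~\ref{ln:slack} adds $hV\bar z$ to $v$, and line~\ref{ln:move} adds $h\rho_tVg$. The QRAM holds $A$, $\sigma$, $\hat c$, the indicator of $U$, the matrix $VG$, and the vectors $v$ that represent $u^1,\dots,u^t$. An entry of $Mg$, or of $p^k$ for any $k\le t$, can then be computed with $\cO(d)$ queries. We call this an \emph{evaluation}.

In the next lemma each quantum subroutine is conditioned on meeting its guarantee. Failures are accounted for in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:cost}
Given $V,\sigma,\hat b,\hat c$, the initialization of Algorithm~\ref{alg:inner}, its steps $t\le\theta$, and its output take $\tO(m\sqrt n)$ evaluations and $\tO(\nnz(A)+m^2)$ classical operations in expectation.
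\end{lemma}
\begin{proof}
\emph{Classical updates.} The fast Walsh--Hadamard transform gives $VG$ in $\tO(m^2)$ operations. We maintain $V\bar z$ at a cost of $\cO(m)$ per assignment in line~\ref{ln:lazy}, which totals $\tO(m^2)$ by Lemma~\ref{lem:zmove}. Updating $v$ and $z$, testing the condition in line~\ref{ln:lazy}, and computing $g^T\hat b$ take $\cO(R)$ operations per step. The set $N$ is obtained from \eqref{eq:implicit} in $\cO(\nnz(A))$ operations. It remains to estimate $S=(Mg)^Tp^t$ in line~\ref{ln:est}.

\emph{An upper bound on $p^t$.} Let $\Lambda=1+\lfloor\log_2T\rfloor$. For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared, and put
\[
\Delta^t=\sqrt{p^t}-\sqrt{p^{t^-}},\qquad I_t=\{i:|\Delta^t_i|\ge1\}.
\]
In step $t$ we list $I_t$ and the corresponding entries of $\Delta^t$ by Lemma~\ref{lem:grover}. Since $|I_t|\le\|\Delta^t\|^2$, this takes $\tO(\sqrt n\,(1+\|\Delta^t\|))$ evaluations. The intervals $(t^-,t]$ have at most $\Lambda$ different lengths, and those of equal length are disjoint. Lemma~\ref{lem:pmove} therefore gives $\EE\sum_{t\le\theta}\|\Delta^t\|=\tO(m)$, and all lists together take $\tO(m\sqrt n)$ evaluations.

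Let $C_t$ consist of the at most $\Lambda$ positive numbers among $t,t^-,(t^-)^-,\dots$. Then $\sqrt{p^t}=\sqrt{p^0}+\sum_{k\in C_t}\Delta^k$. By the Cauchy--Schwarz inequality,
\[
p^t_i\le\bar p^{\,t}_i:=(\Lambda+1)\Big(p^0_i+\Lambda+\sum_{k\in C_t:\ i\in I_k}(\Delta^k_i)^2\Big).
\]
We have $\|\Delta^k\|^2\le\|p^k\|_1+\|p^{k^-}\|_1\le8E$, so $\|\bar p^{\,t}\|_1=\tO(n+m)=\tO(n)$. We store $\bar p^{\,t}$ in a tree of partial sums. Each list is added once and removed at most once. After the $\cO(n)$ initial writes, this costs $\tO(\sum_t|I_t|)\le\tO(\sqrt{E}\sum_t\|\Delta^t\|)$ operations, which is $\tO(m^{1.5})$ in expectation.

\emph{Estimates of $S$.} By \eqref{eq:flat}, the two vectors with entries $p^t_i\,((Mg)_i)_\pm/\gamma$ lie between $0$ and $\bar p^{\,t}$, and each has sum at most $4E$. For $0\le l<\Lambda$, Lemma~\ref{lem:sum} thus yields $X_l$ with $|X_l-S|\le2^{-l}\nu/(4\Lambda)$ after
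\[
\tO\big(2^l\sqrt{En}/\nu\big)=\tO(2^l\sqrt n)
\]
evaluations. Let $X_\Lambda=S$, which can be computed classically in $\cO(\nnz(A))$ operations.

\emph{Removing the bias.} Draw independent bits $\beta_l$ with $\Pr[\beta_l=1]=2^{-l}$, and set
\[
\rho_t=X_0+\sum_{l=1}^{\Lambda}2^l\beta_l\,(X_l-X_{l-1})-g^T\hat b .
\]
The mean telescopes to $S-g^T\hat b=g^Tr^t$, and the error is at most $(1+3\Lambda)\nu/(4\Lambda)\le\nu$. For $l\ge1$ we compute $X_l$ only if it occurs in a term with a nonzero bit, which has probability at most $2^{1-l}$. One step therefore takes $\tO(\sqrt n)$ evaluations in expectation. Since $2^\Lambda>T$, the exact sum is computed at most twice in expectation over all $T$ steps.
\end{proof}

\subsection{Worst-case Complexity}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:opt} and~\ref{as:basis} hold, and let every column of $A$ have at most $d$ nonzeros. With probability at least $9/10$, Algorithm~\ref{alg:main} returns a point $(x,y,s)\in\mathcal{PD}_\epsilon$ using
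\[
\tO\big(d\,m\sqrt n\big)\ \text{ QRAM queries and }\ \tO\big(\nnz(A)+m^\varpi\big)\ \text{ classical operations.}
\]
The returned point has $x^Ts=0$, and $x$ has $m$ nonzero entries.
\end{theorem}
\begin{proof}
The algorithm calls the quantum subroutines $\tO(m)$ times. We choose their failure probabilities to sum to at most $0.01$, which costs logarithmic factors. Conditioning each call on success then changes the probability of any event by at most $0.01$, and we analyze the conditioned process.

Lemma~\ref{lem:perturb} holds with probability $0.99$. The initial preconditioner has $\xi^Ts^\circ\le1$ and $w_i(\xi)=\omega_1\|A_B^{-1}a_i\|\le\omega_1\chi$, so $\Gamma(\xi,\mu_0)\le2\le R$. By Lemmas~\ref{lem:outer} and~\ref{lem:inner}, all $L$ iterations succeed and preserve $\Gamma\le R$ with probability at least $0.95$. The last width computation fails with probability at most $\eta\le0.01$. If nothing fails, Lemma~\ref{lem:basis} shows that the algorithm finds $\mathcal B$. Two linear systems with $A_{\mathcal B}$ and one product with $A^T$ then give $(x^\circ,y^\circ,s^\circ)$, which has the stated properties.

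Now consider the cost up to the first failure, or up to the end if there is none. The perturbation, the loading of $A$, the computation of $\chi$ and the last line take $\tO(\nnz(A)+m^\varpi)$ operations. There are $\cO(JL)=\tO(1)$ computations of the kind in Lemma~\ref{lem:scale} and at most $JL$ calls to Algorithm~\ref{alg:inner}. By Lemma~\ref{lem:cost}, the expected numbers of queries and operations are within the stated bounds. By Markov's inequality, the probability that either exceeds $200$ times its bound is at most $0.01$. The failure probabilities add up to at most $0.09$.
\end{proof}

Membership in $\mathcal{PD}_\epsilon$ can be checked in $\cO(\nnz(A))$ operations. The success probability can therefore be amplified by stopping runs that exceed the budget and repeating.

\begin{corollary}\label{cor:total}
Count queries and classical operations together.
\begin{enumerate}
\item[(a)] The total cost can be made $\tO(\nnz(A)+dm^2+m^\varpi)$. For $d\le m^{\varpi-2}$ this is $\tO(\nnz(A)+m^\varpi)$.
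\item[(b)] If $d=\tO(1)$, the total cost can be made $\tO(n+m^{3-1/(\varpi-1)})$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Split the columns into $\cO(\log 2d)$ classes, where class $k$ contains the $n_k$ columns whose number of nonzeros lies in $[2^k,2^{k+1})$. In Lemma~\ref{lem:cost}, search and sum over each class separately, dividing the error allowance by the number of classes. The restriction of $\bar p^{\,t}$ to class $k$ has sum $\tO(n_k+m)$, and an evaluation there takes $\cO(2^k)$ queries. Up to logarithmic factors, the class needs
\[
2^km\sqrt{n_k+m}\le2^k(m^2+n_k+m)\le\nnz(A)+2dm^2
\]
queries.

(b) Once $H(\xi)^{-1}$ is known, $V$ takes $\tO(dm^2)$ operations. So the term $m^\varpi$ arises only from inverting $A_B$, $A_{\mathcal B}$ and $\tO(1)$ matrices $H(\xi)$. Each of these matrices, and its transpose, can be applied to a vector in $\tO(m)$ operations. Eberly et al.\ \cite{EGGSV} show that such a matrix over a sufficiently large field can be inverted in an expected $\tO(m^{3-1/(\varpi-1)})$ field operations.
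\end{proof}

The exponent in (b) is smaller than $\varpi$ for every $\varpi>2$. It is below $2.272$ for $\varpi=2.372$ and tends to $11/5$ as $\varpi\to9/4$. This part relies on a block Krylov method in exact arithmetic.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & QRAM queries & Classical operations\\
\midrule
Preconditioned II-QIPM \cite{WYT} & bound \eqref{eq:old} & $n^3m$\\
Iteratively refined QIPM \cite{MWSYT} & $n^{1.5}\kappa_0$ & $n^2$\\
Cutting planes with Grover search \cite{AG} & $dm\sqrt n$ & $m^3$\\
Lee and Sidford \cite{LS} & none & $\sqrt m\,\nnz(A)+m^{2.5}$\\
van den Brand et al.\ \cite{BLL} & none & $mn+m^{2.5}$\\
Jiang, Kyng and Z\"ocklein \cite{JKZ} & none & $n^{\varpi+o(1)}$\\
\midrule
Theorem~\ref{thm:main} & $dm\sqrt n$ & $\nnz(A)+m^\varpi$\\
\bottomrule
\end{tabular}
\caption{Bounds up to polylogarithmic factors. The number $\kappa_0$ is the condition number of the initial Newton system. The bound of \cite{AG} does not include the $\nnz(A)$ operations needed to load the QRAM.}
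\label{tab:compare}
\end{table}

Table~\ref{tab:compare} compares the result with earlier work. Since $dm\sqrt n\le n^{2.5}$, Theorem~\ref{thm:main} improves both bounds of \cite{WYT} for every sparsity pattern. It removes all polynomial dependence on $1/\epsilon$, $\bar\omega$, $\kappa_A$ and the norms of the data.

For $d=\tO(1)$ and any fixed $\zeta>0$, the total cost is polynomially smaller than that of every other row whenever $m^{1+\zeta}\le n\le m^{3-\zeta}$. The one exception is \cite{MWSYT}, whose bound can be smaller when $\kappa_0$ is small and $n$ is at most about $m^{\varpi/2}$. For example, at $n=m^{2.5}$ every earlier bound in the table is at least $m^3$, whereas ours is nearly linear in the input size.

The gain has two sources. The first is that the preconditioner is rebuilt only $\tO(1)$ times and has only $\tO(m)$ columns, so no inverse has to be maintained along a path. The second is that the inner method uses only one sum over the columns per step and tolerates an error of order $\sqrt m$ in it, up to logarithmic factors. This is the only place where the quantum computer is used.

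\section{Conclusion}\label{sec:conclusion}

We have shown that LO problems can be solved with $\tO(dm\sqrt n)$ QRAM queries and $\tO(\nnz(A)+m^\varpi)$ classical operations, with polylogarithmic dependence on precision and conditioning. For sparse columns, the total cost is input-sparsity time plus the time to invert polylogarithmically many $m\times m$ matrices.

The result has three limitations. For dense matrices it does not improve on the best bounds in Table~\ref{tab:compare}. Its query count equals that of the cutting plane approach and lies above the lower bound of $\Omega(\sqrt{mn})$ column queries in \cite{AG}; we do not know whether that bound can be attained at our classical cost. Finally, our parameters lead to a large power of $\log(1/\epsilon)$, whereas the dependence in \cite{JKZ} is linear.

\appendix
\section{Auxiliary Results}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
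The point $(x^\ast+q,\,y^\ast,\,s^\ast+q')$ is feasible for the perturbed problem, so that problem has a basis that is both primal and dual feasible. For any fixed basis, each basic variable is a nonconstant affine function of $q$, and each nonbasic slack is a nonconstant affine function of $q'$. Almost surely none of them vanishes. The optimal solution $(x^\circ,y^\circ,s^\circ)$ is then unique, with $x^\circ_i>0$ on $\mathcal B$ and $s_i^\circ>0$ off $\mathcal B$.

The vectors $x^\ast+q-x^\circ$ and $s^\ast+q'-s^\circ$ are orthogonal. Hence
\[
\delta\big(\|x^\circ\|_1+\|s^\circ\|_1\big)\le(s^\ast+q')^Tx^\circ+(x^\ast+q)^Ts^\circ=(x^\ast+q)^T(s^\ast+q')\le8n\delta\omega^\ast ,
\]
which is the norm bound.

If $s^\circ_i>0$, then by convexity $y^\circ$ is also the unique optimum of the dual problem with constraint $i$ deleted. That problem does not involve $q'_i$. Given all other random variables, the event $0<s^\circ_i<\delta_0$ therefore confines $q_i'$ to an interval of length $\delta_0$, and has probability at most $\delta_0/\delta$.

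Similarly, $x^\circ-q$ is the unique optimum of $\min\{\tilde c^Tx:Ax=b,\ x\ge-q\}$. If $x^\circ_i>0$, it remains so after the $i$th bound is deleted, and the resulting problem does not involve $q_i$. Thus $0<x^\circ_i<\delta_0$ also has probability at most $\delta_0/\delta$. The union of these $2n$ events has probability at most $0.01$.

Finally, $(x^\circ)^Ts^\circ=0$, and the residual for the original data has norm $\|(Aq,q')\|\le2\delta\sqrt n\,(1+\|A\|_F)\le\epsilon$.
\end{proof}

The following is a form of the uniform sampling lemma of Cohen et al.\ \cite{CLMMPS}.

\begin{lemma}\label{lem:uniform}
Let $H_0\in\RR^{m\times m}$ be positive definite, and let $v_0,v_1,\dots,v_{4m}$ be independent and identically distributed random vectors in $\RR^m$. With $H=H_0+\sum_{j\ge1}v_jv_j^T$, we have $\Pr[v_0^TH^{-1}v_0>1]\le1/2$.
\end{lemma}
\begin{proof}
Let $H'=H+v_0v_0^T$. The $4m+1$ numbers $v_j^T(H')^{-1}v_j$ are identically distributed and sum to at most $m$, so each has mean less than $1/4$. If $a=v_0^TH^{-1}v_0>1$, the Sherman--Morrison formula gives $v_0^T(H')^{-1}v_0=a/(1+a)>1/2$. Markov's inequality finishes the proof.
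\end{proof}

\end{document}
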